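\documentclass[times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]
\newcommand{\D}{\mathbb{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{frontmatter}
\title{Double Interpolation Results in Near-Best Approximation:\\ Double AFD of Regular Markov Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f\in H^2(\D)$ be a Markov function, that is, $f(z)=\int(1-xz)^{-1}d\mu(x)$ with a positive measure $\mu$ on $(-1,1)$. Let $D_nf$ be the $n$-th partial sum of its Double AFD, whose parameters are selected greedily and never revised. Under a regularity condition on $\mu$, satisfied by Jacobi weights on $(0,1)$ and on $(-1,1)$, we prove
\[ \tfrac12\,\sigma_{2n}(f)\le\|f-D_{2n}f\|\le C\,\sigma_n(f),\qquad n=1,2,\cdots,\]
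where $\sigma_n(f)$ is the error of best rational approximation of degree $n$. For these weights Double AFD converges root-exponentially. On the class of Markov functions dominated by such a weight, its exponent is strictly better than that of every linear method with the same number of terms. If $\mu$ is carried by $[-r,r]$ with $r<1$, the error is $O(r^{2n})$. If moreover $r\le1/8$ and $\mu$ satisfies Szeg\"o's condition, the error of the classical AFD is at least $c(r/5)^n$, so that Double AFD is at least twice as fast in the limit $r\to0$. The proofs rest on the fact that division by a double zero preserves the class of Markov functions. A matrix-valued version is also given.
\end{abstract}
\end{frontmatter}

\section{Introduction: The Hardy space, Double AFD and Markov functions}

Let $H^2(\D)$ be the Hardy space of the unit disc, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For $a\in\D$ put
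\[ e_a(z)=\frac{\sqrt{1-|a|^2}}{1-\bar az},\qquad \phi_a(z)=\frac{z-a}{1-\bar az},\]
so that $\langle f,e_a\rangle=\sqrt{1-|a|^2}f(a)$. The adaptive Fourier decomposition of Qian and Wang \cite{QWa1}, called \emph{Core AFD}, starts from $f_1=f$, selects a maximizer $b_k$ of $|\langle f_k,e_b\rangle|$ over $b\in\D$, and continues with
\[ f_{k+1}=\frac{f_k-\langle f_k,e_{b_k}\rangle e_{b_k}}{\phi_{b_k}}.\]
Its $n$-th partial sum $T_nf$ is the orthogonal projection of $f$ onto
\begin{equation}\label{model}
H^2\ominus\phi_{b_1}\cdots\phi_{b_n}H^2=\Big\{p(z)\big/\textstyle\prod_{k=1}^n(1-\bar b_kz)\ :\ \deg p<n\Big\}.
\end{equation}
If all $n$ parameters are optimized simultaneously one obtains \emph{$n$-Best AFD}, or best rational approximation of degree $n$. Its error $\sigma_n(f)$ is the infimum over $\D^n$ of the distance from $f$ to the space (\ref{model}). We put $\sigma_0(f)=\|f\|$.

Qian, Wu, Qu and Wang \cite[Lemma 1]{DAFD} observed that $f-\langle f,e_a\rangle e_a$ has a \emph{double} zero at any maximizer $a$ of $|\langle f,e_a\rangle|$. Their \emph{Double AFD}, or \emph{D-AFD}, starts from $\tilde f_1=f$ and uses
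\begin{equation}\label{alg}
a_k\in\arg\max_{a\in\D}|\langle\tilde f_k,e_a\rangle|,\qquad c_k=\langle\tilde f_k,e_{a_k}\rangle,\qquad
\tilde f_{k+1}=\frac{\tilde f_k-c_ke_{a_k}}{\phi_{a_k}^2}\in H^2(\D).
\end{equation}
The partial sums satisfy
\begin{equation}\label{sum}
D_nf=\sum_{k=1}^nc_ke_{a_k}\prod_{l<k}\phi_{a_l}^2,\qquad f-D_nf=\tilde f_{n+1}\prod_{k=1}^n\phi_{a_k}^2,\qquad \|f-D_nf\|=\|\tilde f_{n+1}\|.
\end{equation}
If a remainder vanishes the process stops, and $D_nf=f$ from then on. All our statements hold for every choice among the maximizers.

\begin{remark}
The rate proved for D-AFD in \cite{DAFD} is $M/\sqrt n$, for $f=\sum\lambda_je_{w_j}$ with $\sum|\lambda_j|\le M$. It coincides with the rate for Core AFD (\cite{QWa2}, after \cite{DT}). The experiments in \cite{DAFD}, on the other hand, show D-AFD running at about twice the speed of Core AFD (see also \cite{QK}), and a proof of its superiority is asked for there. Behind this lies a more basic question: how much is lost, compared with $\sigma_n(f)$, by selecting the parameters one at a time?
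\end{remark}

We study these questions for \emph{Markov functions}, by which we mean the functions in $H^2(\D)$ of the form
\[ f(z)=\int_{(-1,1)}\frac{d\mu(x)}{1-xz},\qquad \mu\ \text{a finite, positive, non-zero measure}.\]
By Hausdorff's theorem they include all non-zero $H^2$ functions with completely monotone Taylor coefficients. The sawtooth, square and triangle waves lead to Markov functions. The natural variable is $u\in\R$, where $x=\tanh u$. With $d\nu(u)=\cosh u\,d\mu(\tanh u)$ we have
\[ f=\int_\R e_{\tanh u}\,d\nu(u).\]
Let $w$ be the density of the absolutely continuous part of $\nu$, and put
\[ I_j=[j,j+1),\qquad m_j=\nu(I_j),\qquad \gamma_j=\exp\int_{I_j}\log w\,du\le m_j.\]
We call $f$ \emph{$K$-regular} if, for $J=\Z$ or for $J=\{0,1,2,\cdots\}$,
\begin{equation}\label{reg}
m_j=0\quad(j\notin J),\qquad m_i\le K\gamma_j\quad(i,j\in J,\ |i-j|\le1).
\end{equation}

Our main result, Theorem \ref{main}, states that every $K$-regular Markov function satisfies
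\begin{equation}\label{Leb}
\tfrac12\,\sigma_n(f)\le\|f-D_nf\|\le C_K\,\sigma_{\lfloor\theta n\rfloor}(f),\qquad \theta=\frac5{\pi^2}>\frac12,\quad n\ge1.
\end{equation}
Thus, up to a constant in the error, greedy selection costs at most a factor two in the number of terms. This holds at every accuracy, whether the best rate is algebraic or root-exponential. For the sawtooth function $f=\sum_{k\ge0} z^k/(k+1)$, for instance, we obtain
\[ c\,n^{1/4}e^{-\pi\sqrt n}\le\|f-D_nf\|\le C\,n^{1/4}e^{-\sqrt{5n}}.\]
The value $\theta=1/2$ corresponds to the Kolmogorov widths, and so D-AFD passes, by a small margin in the exponent, the limit of all linear methods. For Szeg\"o measures on short intervals we also prove that D-AFD is exponentially more accurate than Core AFD.

The double zero is what makes the proofs work. Division by $\phi_a$ multiplies $\mu$ by a factor that changes sign, while division by $\phi_a^2$ keeps it positive. As a consequence, a step of D-AFD decreases the correlation of the remainder with \emph{every} real kernel, by an explicit factor.

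\begin{remark}
Best rational approximation of Markov functions is a classical subject. See Gonchar \cite{Gon} and Baratchart, Prokhorov and Saff \cite{BPS} for compact supports, and Andersson \cite{And} for root-exponential rates of the kind discovered by Newman \cite{New}. What is new in (\ref{Leb}) is the upper bound for a greedy expansion. Such bounds are called Lebesgue-type inequalities. The standard ones assume an incoherent dictionary or a restricted isometry property (\cite{Tem,Zh}), and the Szeg\"o kernels have neither property. The closest results we know for greedy rational methods are those of Li and Li \cite{LL}, who obtain a rate $\exp(-c\sqrt n)$ for a rational orthogonal greedy algorithm, and of Denisov and Yattselev \cite{DY}, who obtain geometric convergence of AAA approximants to Nevanlinna--Pick functions. Both treat an interval on which the target is analytic.
\end{remark}

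The paper is arranged as follows. In \S2 we show that D-AFD preserves Markov functions. \S3 contains the main technical lemma and a bound for the number of steps, from which \S4 deduces the convergence rate. In \S5 we replace $D_nf$ by a rational function of degree $n$. In \S6 we compare D-AFD with $n$-Best AFD and with linear methods. \S7 gives the comparison with Core AFD and some examples. \S8 treats matrix-valued functions and lists open questions. Throughout, $C$ and $c$ are positive constants independent of $n$, and $C_K$ depends only on $K$.

\section{Formulation of D-AFD for Markov Functions}

Write $S(u)=1/\cosh u$. For real $u,s$,
\begin{equation}\label{hyp}
\langle e_{\tanh u},e_{\tanh s}\rangle=S(u-s),\qquad \phi_{\tanh s}(\tanh u)=\tanh(u-s).
\end{equation}
Every $a\in\D$ has the form $a=\tanh(s+i\alpha)$ with $s\in\R$ and $|\alpha|<\pi/4$. The addition formulas give
\begin{equation}\label{cplx}
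1-|\phi_a(\tanh u)|^2=|\langle e_{\tanh u},e_a\rangle|^2=\frac{2\cos2\alpha}{\cosh2(u-s)+\cos2\alpha}\le S(u-s)^2,
\end{equation}
with strict inequality unless $\alpha=0$. We shall also use
\begin{equation}\label{int}
\int_\R\log\frac{1+S}{1+S\cos\beta}\,du=\beta^2,\qquad 0\le\beta\le\pi.
\end{equation}
Indeed, for $0<\beta<\pi$ the derivative of the left side is $\int_\R\sin\beta\,(\cosh u+\cos\beta)^{-1}du=2\beta$. The cases $\beta=\pi/2$ and $\beta=\pi$ yield
\begin{equation}\label{int2}
\int_\R\log(1+S)\,du=\frac{\pi^2}4,\qquad \int_\R\log\frac1{|\tanh u|}\,du=\frac{\pi^2}4.
\end{equation}

For a Markov function $f$ we have
\begin{equation}\label{norm}
\frac12\sum_j\nu(I_j)^2\le\|f\|^2=\iint S(u-v)\,d\nu(u)d\nu(v)\le9\sum_j\nu(I_j)^2
\end{equation}
and
\begin{equation}\label{dual}
\langle h,f\rangle=\int h\,d\mu,\qquad h\in H^2(\D)\cap L^1(\mu).
\end{equation}
For compactly supported $\nu$ these follow from the reproducing property, (\ref{hyp}), $S(1)>1/2$ and $3+2\sum_{j\ge1}S(j)<9$. In general, let $f^N$ correspond to the restriction of $\nu$ to $[-N,N)$. Since $S>0$, we have $\|f^N\|^2\le\langle f,f^N\rangle$, and so $\|f^N\|\le\|f\|$. Hence $(\nu(I_j))\in\ell^2$, $f^N\to f$ in norm, and both formulas pass to the limit. Conversely, every non-zero positive $\nu$ with $(\nu(I_j))\in\ell^2$ defines a Markov function. By monotone convergence, any Markov function $h$ belongs to $L^1(\mu)$.

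\begin{lemma}\label{pos}
Let $f$ be a Markov function. Then every non-zero $\tilde f_k$ is a Markov function. Denote its measures by $\mu_k$ and $\nu_k$, and put
\[ F_k(u)=\langle\tilde f_k,e_{\tanh u}\rangle=\int S(u-v)\,d\nu_k(v).\]
The parameter $a_k=\tanh s_k$ is real, $c_k=F_k(s_k)=\max F_k$, and $d\mu_{k+1}=\phi_{a_k}^2d\mu_k$. With $S_k(u)=S(u-s_k)$,
\begin{equation}\label{key}
F_{k+1}(u)=\frac{F_k(u)-c_kS_k(u)}{1-S_k(u)^2}\le\frac{F_k(u)}{1+S_k(u)},\qquad u\ne s_k.
\end{equation}
In particular, $\nu_{k+1}\le\nu_k$ and $c_{k+1}\le c_k$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{pos}]
Suppose that $\tilde f_k$ is a Markov function. If $a=\tanh(s+i\alpha)$ with $\alpha\neq0$, then (\ref{cplx}) gives $|\langle\tilde f_k,e_a\rangle|<F_k(s)$. So every maximizer is real, and $c_k=\max F_k$. For a polynomial $h$, (\ref{alg}) and (\ref{dual}) give
\[ \langle h,\tilde f_{k+1}\rangle=\langle\phi_{a_k}^2h,\tilde f_k-c_ke_{a_k}\rangle=\langle\phi_{a_k}^2h,\tilde f_k\rangle=\int h\,\phi_{a_k}^2\,d\mu_k.\]
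Thus the Taylor coefficients of $\tilde f_{k+1}$ are the moments of the positive measure $\phi_{a_k}^2d\mu_k$. The equality in (\ref{key}) is (\ref{alg}) evaluated at $\tanh u$, by (\ref{hyp}). The inequality follows from $c_k\ge F_k(u)$.
\end{proof}

The next lemma says that a parameter can be selected only near a place where $\nu$ has enough mass.

\begin{lemma}\label{loc}
If $\tilde f_k\ne0$, then $\nu_k(I)\le\frac65c_k$ for every interval $I$ of length one, and $c_k\le2\nu([s_k-3,s_k+3])$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{loc}]
Evaluating $F_k$ at the midpoint of $I$ gives $\nu_k(I)\le c_k\cosh\frac12\le\frac65c_k$. Since $S(u)\le2e^{-|u|}$,
\[ c_k=F_k(s_k)\le\nu_k([s_k-3,s_k+3])+2\cdot\frac65c_k\sum_{j\ge3}2e^{-j}\le\nu([s_k-3,s_k+3])+\frac{c_k}2.\qedhere\]
\end{proof}

\section{Counting the Selected Parameters}

By (\ref{key}) and (\ref{int2}), each step raises the graph of
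\[ U_k=-\log F_k\]
by an area of at least $\pi^2/4$. We shall see that this is exactly the constant belonging to linear methods. To do better, note that (\ref{key}) is nearly an equality only where $F_k$ is nearly equal to its maximum. If this happens all around $s_k$, then $U_{k+1}$ has a peak at $s_k$. We therefore use a potential that gives credit for peaks:
\[ V_k(u)=\max\{U_k(u-\tfrac12),U_k(u+\tfrac12)\},\qquad W_k=(1-\eta)U_k+\eta V_k,\qquad\eta=\frac1{\cosh3}.\]
Since $|S'|\le S$, the functions $U_k,V_k,W_k$ are $1$-Lipschitz. They increase with $k$, by (\ref{key}). Put
\[ G_k=\min\{4,\,W_{k+1}-W_k\}\ge0,\]
with $G_k=4$ if $\tilde f_{k+1}=0$.

\begin{lemma}\label{gain}
If $f$ is a Markov function and $\tilde f_k\ne0$, then $\displaystyle\int_{s_k-10}^{s_k+10}G_k\,du\ge\frac52$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{gain}]
Translate so that $s_k=0$. If $G_k(u_0)=4$ for some $u_0\in[-10,10]$, then $G_k(u)\ge4-2|u-u_0|$ and the integral is at least $4$. So we may assume that $G_k=W_{k+1}-W_k$ on $[-10,10]$.

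Let $\ell=\log(1+S)$ and $H=U_k-U_k(0)=\log(c_k/F_k)\ge0$. For $u\ne0$, the equality in (\ref{key}) gives
\begin{equation}\label{excess}
U_{k+1}-U_k=\log\frac{1-S^2}{1-Se^H}=\ell-\log\Big(1-\frac{S(e^H-1)}{1-S}\Big)\ge\ell+\frac{H}{\cosh u-1}.
\end{equation}
Therefore
\begin{equation}\label{dU}
\int_{-10}^{10}(U_{k+1}-U_k)\ge\int_{-10}^{10}\ell+\frac1{\cosh3-1}\int_{-3}^3H.
\end{equation}
Next, $V_{k+1}(u)\ge U_k(0)+H(u-\frac12)+\ell(u-\frac12)$ by (\ref{excess}), while $V_k(u)\le U_k(0)+H(u-\frac12)+H(u+\frac12)$. Hence
\[ V_{k+1}(u)-V_k(u)\ge\ell(u-\tfrac12)-H(u+\tfrac12).\]
We use this for $0\le u\le\frac52$. For $u\ge\frac52$ we use instead
\[ V_{k+1}(u)-V_k(u)\ge\min\{\ell(u-\tfrac12),\ell(u+\tfrac12)\}=\ell(u+\tfrac12).\]
Integrating these two bounds and their mirror images for $u\le0$, we get
\begin{equation}\label{dV}
\int_{-10}^{10}(V_{k+1}-V_k)\ge\int_{-10}^{10}\ell+\int_{-1/2}^{1/2}\ell-2\int_2^3\ell-\int_{-3}^3H.
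\end{equation}
Multiply (\ref{dU}) by $1-\eta$ and (\ref{dV}) by $\eta$, and add. The terms containing $H$ cancel, by the choice of $\eta$. With (\ref{int2}) and $\ell\le2e^{-|u|}$ this leaves
\[ \int_{-10}^{10}G_k\ge\frac{\pi^2}4-4e^{-10}+\eta\Big(\int_{-1/2}^{1/2}\ell-2\int_2^3\ell\Big).\]
Now $\ell''=S/(1+S)-S^2$ is at least $-\frac12$ everywhere, and is positive on $[2,3]$. Consequently
\[ \int_{-1/2}^{1/2}\ell\ge\log2-\frac1{48}>0.672,\qquad 2\int_2^3\ell\le\ell(2)+\ell(3)<0.236+0.095=0.331.\]
Since $\eta>0.099$, the integral of $G_k$ exceeds $2.4674-0.0002+0.099\cdot0.341>2.5$.
\end{proof}

\begin{theorem}\label{count}
For every Markov function $f$ and every $n$ with $\tilde f_n\ne0$,
\[ \frac52\,n\le\int_\R\log^+\frac{e^{16}\,\nu([u-13,u+13])}{c_n}\,du.\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{count}]
Fix $u$, and consider the indices $k\le n$ with $|s_k-u|\le10$. If there are any, let $p$ be the first and $q$ the last. We have $W_p(u)\ge\log(1/c_p)$. By the Lipschitz property, $W_q(u)\le\log(1/c_q)+10.5\le\log(1/c_n)+10.5$. Since $W_k$ increases with $k$,
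\[ \sum_{k\le n,\ |s_k-u|\le10}G_k(u)\le4+W_q(u)-W_p(u)\le14.5+\log\frac{c_p}{c_n}.\]
By Lemma \ref{loc}, $c_p\le2\nu([u-13,u+13])$. So for every $u$ the sum on the left is bounded by the integrand in the theorem. Integrate in $u$ and apply Lemma \ref{gain}.
\end{proof}

\begin{remark}
If $\nu$ is carried by an interval of length $L$, Theorem \ref{count} gives at once the geometric rate
$c_n\le e^{16}\nu(\R)\exp\big(-5n/(2L+52)\big)$.
\end{remark}

\section{Convergence Rate of D-AFD}

Let $m=(m_j)\in\ell^2(\Z)$ be non-negative and non-zero. For $t\ge0$ there is a unique $\lambda=\lambda_m(t)\in(0,\max m_j]$ with
\[ \sum_j\log^+\frac{m_j}\lambda=t.\]
Define
\[ E_m(t)=\Big(\sum_j\min\{m_j,\lambda_m(t)\}^2\Big)^{1/2}.\]
This function decreases to $0$ as $t\to\infty$. It will serve for both the upper and the lower bounds.

\begin{theorem}\label{rate}
Let $m$ be as above, and let $f$ be a Markov function with $\nu(I_j)\le m_j$ for all $j$. Let $n\ge1$.

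(i) $\|f-D_nf\|\le C\,E_m(n/11)$, where $C$ is an absolute constant.

(ii) Let $J=\Z$ or $J=\{0,1,\cdots\}$. If $m$ vanishes outside $J$, and $m_i\le Km_j$ for all $i,j\in J$ with $|i-j|=1$, then
\[ \|f-D_nf\|\le C_K\,E_m(5n/2).\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{rate}]
We may assume $\tilde f_n\ne0$. Suppose that for some $t>0$ and $A\ge1$,
\begin{equation}\label{suff}
t\le\sum_j\log^+\frac{Am_j}{c_n}.
\end{equation}
Then $c_n\le A\lambda_m(t)$. By Lemmas \ref{pos} and \ref{loc}, $\nu_{n+1}(I_j)\le\min\{m_j,\frac65c_n\}$. So (\ref{sum}) and (\ref{norm}) give $\|f-D_nf\|\le4A\,E_m(t)$. It remains to establish (\ref{suff}).

For $u\in I_j$, the interval $[u-13,u+13]$ is covered by the $27$ intervals $I_i$ with $|i-j|\le13$. With $A_0=27e^{16}$, Theorem \ref{count} gives
\begin{equation}\label{disc}
\frac52\,n\le\sum_j\ \max_{|i-j|\le13}\log^+\frac{A_0m_i}{c_n}.
\end{equation}
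The right side is at most $27\sum_i\log^+(A_0m_i/c_n)$. Since $5/54>1/11$, this proves (i).

In (ii) we may assume $K\ge2$. Put $A_1=A_0K^{13}$. The term of (\ref{disc}) with index $j\in J$ is at most $\log^+(A_1m_j/c_n)$, which settles the case $J=\Z$. If $J=\{0,1,\cdots\}$, there are at most $13$ further non-zero terms, each at most $y=\log^+(A_1m_0/c_n)$. Suppose $y>0$. Since $m_j\ge K^{-j}m_0$, we have $A_1m_j\ge c_n$ for $0\le j\le y/\log K$. Replacing $A_1$ by $K^{13}A_1$ therefore increases $\sum_{j\in J}\log^+(A_1m_j/c_n)$ by at least $13y$. Thus (\ref{suff}) holds with $t=5n/2$ and $A=K^{13}A_1$.
\end{proof}

\section{Double Interpolation with Degree $n$}

Like an $n$-Best approximant, $D_nf$ is described by $n$ points and $n$ coefficients, but its degree may be $2n-1$. For Markov functions the degree can be reduced to $n$ by linear algebra, with no further optimization. We use the Galerkin construction familiar from rational Krylov methods (compare \cite{KDZ}).

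\begin{theorem}\label{degree}
Let $f$ be a Markov function and $n\ge1$. There is a function $R_n(z)=\sum_{i=1}^n\rho_i/(1-x_iz)$, with $\rho_i\ge0$ and $-1<x_i<1$, such that
\[ |f(z)-R_n(z)|\le2\,|f(z)-D_nf(z)|,\qquad z\in\D.\]
In particular, $R_n$ double interpolates $f$ at the selected points, and $\sigma_n(f)\le2\|f-D_nf\|$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{degree}]
Decreasing $n$ if necessary, assume $\tilde f_n\ne0$. Let $Y\subset L^2(\mu)$ consist of the functions $p(x)/\prod_{k\le n}(1-a_kx)$ with $\deg p<n$. It is closed under complex conjugation. Let $P$ be the orthogonal projection onto $Y$, and let $Xv=P(xv)$ on $Y$. The operator $X$ is self-adjoint, with eigenvalues in $(-1,1)$. Put
\[ v_z=(I-zX)^{-1}P1,\qquad R_n(z)=\int v_z\,d\mu.\]
By the spectral theorem, $R_n$ has the stated form.

Fix $z\in\D$. Let $\kappa(x)=1/(1-xz)$, $\varepsilon=\kappa-v_z$ and $\|v\|_z^2=\int|1-xz||v|^2d\mu$. The definition of $v_z$ says that $\int(1-xz)\varepsilon v\,d\mu=0$ for all $v\in Y$. Hence, for any $v\in Y$,
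\[ |f(z)-R_n(z)|=\Big|\int(1-xz)\,\varepsilon\,(\kappa-v)\,d\mu\Big|\le\|\varepsilon\|_z\|\kappa-v\|_z.\]
The numbers $1-xz$, $-1<x<1$, lie in a sector of opening less than $\pi/2$, because ${\rm Re}\,\frac{1+z}{1-z}>0$. Therefore
\[ \frac{\|\varepsilon\|_z^2}{\sqrt2}\le\Big|\int(1-xz)|\varepsilon|^2d\mu\Big|=\Big|\int(1-xz)\,\varepsilon\,\overline{(\kappa-v)}\,d\mu\Big|\le\|\varepsilon\|_z\|\kappa-v\|_z.\]
Together these give $|f(z)-R_n(z)|\le\sqrt2\,\|\kappa-v\|_z^2$.

Let $\Psi=\prod_{k\le n}\phi_{a_k}$ and $B_k=e_{a_k}\prod_{l<k}\phi_{a_l}$. Since the $a_k$ are real, telescoping shows that
\[ v(x)=\frac{1-\Psi(x)\Psi(z)}{1-xz}=\sum_{k\le n}B_k(z)B_k(x)\]
belongs to $Y$. Using the sector once more, and then Lemma \ref{pos} and (\ref{sum}), we obtain
\[ \|\kappa-v\|_z^2=|\Psi(z)|^2\int\frac{\Psi(x)^2d\mu(x)}{|1-xz|}\le\sqrt2\,|\Psi(z)^2\tilde f_{n+1}(z)|=\sqrt2\,|f(z)-D_nf(z)|.\qedhere\]
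\end{proof}

\section{Comparison with $n$-Best AFD and with Linear Methods}

For a Markov function $f$ with measure $\mu$, consider the class
\[ \mathcal M_f=\Big\{\int\frac{\chi(x)\,d\mu(x)}{1-xz}\ :\ \chi\ \text{measurable},\ 0\le\chi\le1\Big\}.\]
Its Kolmogorov width is $d_n(\mathcal M_f)=\inf_Y\sup_{g\in\mathcal M_f}{\rm dist}(g,Y)$, where $Y$ runs over the $n$-dimensional subspaces of $H^2(\D)$. No linear method with $n$ terms has a smaller worst-case error. This includes rational approximation with optimally preassigned poles.

\begin{theorem}\label{main}
(Near-best approximation by D-AFD) Let $f$ be a $K$-regular Markov function, and $\theta=5/\pi^2$. Then for all $n\ge1$,
\[ \tfrac12\,\sigma_n(f)\le\|f-D_nf\|\le C_K\,\sigma_{\lfloor\theta n\rfloor}(f)\]
and
\[ \sup_{g\in\mathcal M_f}\|g-D_ng\|\le C_K\,d_{\lfloor2\theta n\rfloor}(\mathcal M_f).\]
In particular, $\|f-D_{2n}f\|\le C_K\,\sigma_n(f)$.
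\end{theorem}

We need lower bounds in terms of $E_m$. The methods for these are classical. The logarithmic integral goes back to Newman \cite{New} (see also \cite{And}), and the use of Borsuk's theorem on Blaschke products is due to Fisher and Micchelli \cite{FM}.

\begin{lemma}\label{lower}
Let $f$ be a Markov function with $m_j=\nu(I_j)\le K\gamma_j$ for all $j\in\Z$. Then for $n\ge0$,
\[ \sigma_n(f)\ge\frac1{6K}E_m\Big(\frac{\pi^2n}2\Big),\qquad d_n(\mathcal M_f)\ge\frac1{24K}E_m\Big(\frac{\pi^2n}4\Big).\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lower}]
Fix $t\ge0$. Put $\lambda=\lambda_m(t)$, $y_j=\min\{m_j,\lambda\}$ and $h_0=\sum_jy_je_{\tanh j}$. By (\ref{norm}), $\|h_0\|\le3E_m(t)$. We claim that every Blaschke product $\Psi$ of degree at most $4t/\pi^2$ satisfies
\begin{equation}\label{jensen}
\int|\Psi|\,h_0\,d\mu\ge\frac{E_m(t)^2}{2K}.
\end{equation}
Let $t_j=-\int_{I_j}\log|\Psi(\tanh u)|\,du\ge0$. By (\ref{cplx}) and (\ref{int2}), $\sum t_j\le t$. On $I_j$ we have $h_0\,d\mu=\langle h_0,e_{\tanh u}\rangle d\nu\ge\frac12y_j\,d\nu$. Jensen's inequality gives
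\[ \int_{I_j}|\Psi(\tanh u)|\,d\nu\ge\gamma_je^{-t_j}\ge K^{-1}m_je^{-t_j}.\]
Write $m_j=y_je^{t_j^*}$, where $t_j^*=\log^+(m_j/\lambda)$. Then $\sum y_j^2t_j^*=\lambda^2t$ and $\sum y_j^2t_j\le\lambda^2t$, so that
\[ \sum_jy_jm_je^{-t_j}\ge\sum_jy_j^2(1+t_j^*-t_j)\ge E_m(t)^2.\]
This proves (\ref{jensen}).

For the first inequality take $t=\pi^2n/2$. Given $b_1,\cdots,b_n\in\D$, the product $\Psi=\prod_k\phi_{b_k}\phi_{\bar b_k}$ has degree $2n$ and is non-negative on $(-1,1)$. The function $\Psi h_0$ is orthogonal to the space (\ref{model}). By (\ref{dual}) and (\ref{jensen}), the distance from $f$ to that space is at least $\langle\Psi h_0,f\rangle/\|h_0\|\ge E_m(t)/(6K)$.

For the second take $t=\pi^2n/4$, and let $Y$ be a subspace of dimension $n$. We use the Carath\'eodory--Fej\'er theorem (see \cite{Gar}): among the bounded analytic functions whose first $n+1$ Taylor coefficients form a given non-zero vector $\zeta\in\mathbb C^{n+1}$, exactly one has the least supremum norm $\rho(\zeta)$, and it equals $\rho(\zeta)\Psi_\zeta$ with a Blaschke product $\Psi_\zeta$ of degree at most $n$. The function $\rho$ is a norm. By uniqueness and Montel's theorem, $\zeta\mapsto\Psi_\zeta$ is odd, and continuous for locally uniform convergence. So the projection of $\Psi_\zeta h_0$ onto $Y$ defines an odd continuous map from a sphere of dimension $2n+1$ into $\R^{2n}$. By the Borsuk--Ulam theorem, some $h=\Psi_\zeta h_0$ is orthogonal to $Y$.

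The indicator $\chi$ of one of the four sets $\{\pm{\rm Re}\,h>0\}$, $\{\pm{\rm Im}\,h>0\}$ satisfies $|\int h\chi\,d\mu|\ge\frac14\int|h|\,d\mu$. For the corresponding $g\in\mathcal M_f$, (\ref{jensen}) gives ${\rm dist}(g,Y)\ge|\langle h,g\rangle|/\|h\|\ge E_m(t)/(24K)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The bound $\sigma_n(f)\le2\|f-D_nf\|$ is Theorem \ref{degree}. Let $m_j=\nu(I_j)$. By (\ref{reg}) and $\gamma_j\le m_j$, Theorem \ref{rate}(ii) applies with this $m$ to every non-zero $g\in\mathcal M_f$, including $f$. It gives $\|g-D_ng\|\le C_KE_m(5n/2)$. Both $\frac{\pi^2}2\lfloor\theta n\rfloor$ and $\frac{\pi^2}4\lfloor2\theta n\rfloor$ are at most $5n/2$. Since $E_m$ decreases, Lemma \ref{lower} yields the two upper bounds. The last assertion follows from $2\theta>1$.
\end{proof}

\begin{remark}
Some regularity is necessary. If $\mu$ consists of two atoms, then $\sigma_2(f)=0$, but every $a_k$ lies strictly between the atoms and D-AFD never stops. A substitute holds for \emph{every} Markov function. Let $f^\sharp$ be obtained by spreading the mass $\nu(I_j)$ uniformly over $I_j$, for each $j$. Theorem \ref{rate}(i) for $f$ and Lemma \ref{lower} for $f^\sharp$ give
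\[ \|f-D_{55n}f\|\le C\,\sigma_n(f^\sharp)\]
with an absolute constant $C$.
\end{remark}

\section{Double Speed in Reconstruction, Examples}

Let $\omega$ be the arcsine distribution $dx/(\pi\sqrt{r^2-x^2})$ on $[-r,r]$. A measure $\mu$ on this interval satisfies \emph{Szeg\"o's condition} if $\int\log(d\mu/d\omega)\,d\omega>-\infty$, where $d\mu/d\omega$ is the density of its absolutely continuous part.

\begin{theorem}\label{speed}
Let $f$ be a Markov function whose measure $\mu$ is carried by $[-r,r]$, where $0<r<1$.

(i) D-AFD satisfies $\|f-D_nf\|\le f(0)(1-r^2)^{-1/2}\,r^{2n}$ for all $n$.

(ii) If $r\le1/8$ and $\mu$ satisfies Szeg\"o's condition on $[-r,r]$, then Core AFD satisfies $\|f-T_nf\|\ge c\,(r/5)^n$ for all $n$, where $c=c(f)>0$.
\end{theorem}

Under the assumptions of (ii), the quotient of the two errors is $O((5r)^n)$. The quotient of the exponents in the two bounds is $2\log(1/r)/\log(5/r)$, which tends to $2$ as $r\to0$. Part (ii) is also a consequence of the double zero. Core AFD leaves one of the two zeros in its remainder, and this zero repels the next parameter.

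\begin{lemma}\label{repel}
For any $f\in H^2(\D)$, consecutive parameters of Core AFD satisfy $|\phi_{b_{k+1}}(b_k)|\ge3/5$, provided $f_{k+1}\ne0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{repel}]
Put $b=b_{k+1}$ and $g=(f_{k+1}\circ\phi_{-b})\,e_{-b}/\langle f_{k+1},e_b\rangle$. The maximality of $b$ means that $\sqrt{1-|z|^2}\,|g(z)|\le1=g(0)$, and this forces $g'(0)=0$. By the double zero property, $f_{k+1}(b_k)=0$, so $g$ vanishes at $z_0=\phi_b(b_k)$.

The function $G(z)=g(\sqrt{2/3}\,z)/\sqrt3$ maps $\D$ into $\D$, with $G(0)=1/\sqrt3$ and $G'(0)=0$. The Schwarz lemma gives $|\phi_{G(0)}(G(z))|\le|z|^2$. Hence either $|z_0|^2\ge2/3$, or $1/\sqrt3\le\frac32|z_0|^2$. In both cases $|z_0|>3/5$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{speed}]
(i) Let $a=a_k$. The condition $F_k'(s_k)=0$ reads $\int(x-a)(1-ax)^{-2}d\mu_k=0$. For $|x|\le r$,
\begin{align*}
(x-a)^2-r^2(1-ax)^2&=(1-a^2r^2)(x^2-r^2)-a^2(1-r^2)^2-2a(1-r^2)(x-a)\\
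&\le-2a(1-r^2)(x-a).
\end{align*}
Dividing by $(1-ax)^2$ and integrating, we get $\int\phi_a^2\,d\mu_k\le r^2\int d\mu_k$. By Lemma \ref{pos}, the total mass of $\mu_{n+1}$ is at most $r^{2n}f(0)$. Each kernel $1/(1-xz)$ with $|x|\le r$ has norm at most $(1-r^2)^{-1/2}$, and (i) follows.

(ii) The unit vector $\prod_{k\le n}\phi_{b_k}\phi_{\bar b_k}$ is orthogonal to $T_nf$. By (\ref{dual}) and Jensen's inequality,
\begin{equation}\label{core}
\|f-T_nf\|\ge\int\prod_{k\le n}|\phi_{b_k}|^2d\mu\ge c\prod_{k\le n}\Gamma(b_k)^2,\qquad \Gamma(b)=\exp\int\log|\phi_b|\,d\omega.
\end{equation}
In particular, Core AFD does not stop. Write $b=\zeta+r^2/(4\zeta)$ with $|\zeta|\ge r/2$. The classical formula for the potential of $\omega$ is $\int\log|x-b|\,d\omega=\log|\zeta|$. Moreover $\int|1-\bar bx|^2d\omega\le1+r^2/2$. Thus
\[ \Gamma(b)\ge|\zeta|(1+r^2/2)^{-1/2},\qquad |\zeta|\ge\max\{r/2,\ |b|-r/2\}.\]
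By Lemma \ref{repel}, $|b_k|+|b_{k+1}|\ge3/5$. The two corresponding numbers $|\zeta|$ are each at least $r/2$, and their sum is at least $3/5-r$. Hence, for $r\le1/8$,
\[ \Gamma(b_k)\Gamma(b_{k+1})\ge\frac r2\cdot\frac{3/5-3r/2}{1+r^2/2}\ge\frac r5.\]
Grouping the factors of (\ref{core}) in pairs proves (ii) for even $n$. The case of odd $n$ follows because the errors decrease.
\end{proof}

We now turn to signals with singularities on the circle.

\begin{example}\label{ex1}
Let $d\mu=v(x)dx$ on $(0,1)$, in which case we put $\tau=1$, or on $(-1,1)$, in which case $\tau=2$. Assume that $v$ and $\log v$ are integrable, and that $v(x)\asymp(1-|x|)^\alpha$ as $|x|\to1$, where $\alpha>-1/2$. With $\beta=(2\alpha+1)/\tau$,
\begin{equation}\label{root}
c\,n^{1/4}e^{-\pi\sqrt{\beta n}}\le\|f-D_nf\|\le C\,n^{1/4}e^{-\sqrt{5\beta n}},\qquad d_n(\mathcal M_f)\ge c\,n^{1/4}e^{-\pi\sqrt{\beta n/2}}.
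\end{equation}
\end{example}

Indeed, $w(u)=v(\tanh u)S(u)\asymp e^{-(2\alpha+1)|u|}$ for large $|u|$ in the support of $\nu$, so $f$ is regular. With $\Lambda=\log(1/\lambda_m(t))$ we have $t=\Lambda^2/(2\beta)+O(\Lambda)$ as $t\to\infty$. Hence $\Lambda=\sqrt{2\beta t}+O(1)$ and $E_m(t)\asymp t^{1/4}e^{-\sqrt{2\beta t}}$. Now (\ref{root}) follows from Theorems \ref{rate} and \ref{degree} and Lemma \ref{lower}. The upper bound holds uniformly on $\mathcal M_f$. Since $5>\pi^2/2$, it is smaller than the width by a factor $e^{-c\sqrt n}$.

\begin{example}
The following functions are covered by Example \ref{ex1}.
\[\begin{array}{llll}
\text{signal}&f(z)&v(x)&\beta\\[3pt]
\text{sawtooth wave}&\sum_{k\ge0} z^k/(k+1)&1\ \text{on }(0,1)&1\\[2pt]
\text{square wave}&\sum_{k\ge0} z^{2k}/(2k+1)&\frac12\ \text{on }(-1,1)&1/2\\[2pt]
\text{triangle wave}&\sum_{k\ge0} z^{2k}/(2k+1)^2&\frac12\log\frac1{|x|}\ \text{on }(-1,1)&3/2\\[2pt]
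\text{spike},\ 0<\kappa<\frac12&(1-z)^{-\kappa}&\frac{\sin\pi\kappa}\pi x^{\kappa-1}(1-x)^{-\kappa}\ \text{on }(0,1)&1-2\kappa
\end{array}\]
\end{example}

For the three waves, the Hardy projection of the mean-free signal is a constant multiple of $zf(z)$. The first test signal of \cite{DAFD} equals $\sin4t-|t|/4$ on $[-\pi,\pi]$. Its Hardy projection is a polynomial of degree $4$ plus $z^5f(z)/(2\pi)$, where $f$ has the density $\frac12x^4\log(1/|x|)$ on $(-1,1)$. If the five lowest Fourier terms are split off and D-AFD is applied to $f$, the error is therefore $O(n^{1/4}e^{-\sqrt{15n/2}})$.

\section{Matrix-Valued Generalization, Remarks and Open Questions}

It is pointed out in \cite{DAFD,QK} that one parameter cannot, in general, give a double zero to several signals at once. For matrix-valued Markov functions this obstacle can be avoided by dividing in a single direction, once from each side. We use Blaschke--Potapov factors, which were introduced into Core AFD in \cite{ACQS}.

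Let $\nu$ take values in the positive semidefinite $p\times p$ matrices, and let $\tilde f_1=f=\int e_{\tanh u}\,d\nu(u)$ have entries in $H^2(\D)$. Put $F_k(u)=S(u)\tilde f_k(\tanh u)$. Choose $s_k\in\R$ and a unit vector $\xi_k$ maximizing $\xi^*F_k(s)\xi$, and let $c_k$ be the maximum. With $a_k=\tanh s_k$, define
\[ \Pi_k=\xi_k\xi_k^*,\qquad\Phi_k=I-\Pi_k+\phi_{a_k}\Pi_k,\qquad \tilde f_{k+1}=\Phi_k^{-1}(\tilde f_k-c_ke_{a_k}\Pi_k)\Phi_k^{-1}.\]
For $p=1$ this is D-AFD.

\begin{theorem}\label{matrix}
Every $\tilde f_k$ is given by a positive semidefinite measure, the $c_k$ are non-increasing, and
\[ f=\sum_kc_k\,e_{a_k}\Phi_1\cdots\Phi_{k-1}\Pi_k\Phi_{k-1}\cdots\Phi_1\]
is an orthonormal expansion in the Hardy space with the Hilbert--Schmidt norm. For every $\lambda>0$,
\begin{equation}\label{rule}
\sum_k\arccos^2\frac\lambda{\lambda+c_k}\le\int_\R\log\det\Big(I+\frac{F_1(u)}\lambda\Big)du.
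\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{matrix}]
Use an orthonormal basis beginning with $\xi_k$. The first diagonal entry of $\tilde f_k$ is a scalar Markov function for which $a_k$ is optimal, so Lemma \ref{pos} applies to it. Since $F_k(s_k)\xi_k=c_k\xi_k$, the other entries of the first row and column vanish at $a_k$. As in Lemma \ref{pos}, dividing them by $\phi_{a_k}$ multiplies their measures by $\phi_{a_k}$. Hence $\tilde f_{k+1}$ has the positive semidefinite measure $\Phi_k\,d\mu_k\,\Phi_k$.

The $\Phi_k$ are unitary on the circle, and $e_{a_k}\Pi_k$ is orthogonal to $\Phi_kg\Phi_k$ for every $g$ in the Hardy space. This gives orthonormality, and $c_k\to0$ by Bessel's inequality. As in Lemma \ref{loc}, $\tr\nu_k(I_j)\le\min\{\tr\nu(I_j),\frac65pc_k\}$. The entries of $\nu_k$ are dominated by its trace, so (\ref{norm}) gives $\|\tilde f_k\|\to0$. This proves the expansion.

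At the point $\tanh u$ we have $\Phi_k^2=I-S_k^2\Pi_k$. So for real $\lambda$ and $u\ne s_k$,
\[ \Phi_k(F_{k+1}+\lambda I)\Phi_k=F_k+\lambda I-(c_kS_k+\lambda S_k^2)\Pi_k.\]
Taking $\lambda=-c_k$ shows that $F_{k+1}\le c_kI$, whence $c_{k+1}\le c_k$. For $\lambda>0$ we have $\xi_k^*(F_k+\lambda I)^{-1}\xi_k\ge1/(c_k+\lambda)$, and taking determinants gives
\[ \frac{\det(F_{k+1}+\lambda I)}{\det(F_k+\lambda I)}\le\frac1{1-S_k^2}\Big(1-\frac{c_kS_k+\lambda S_k^2}{c_k+\lambda}\Big)=\frac{1+S_k\,\lambda/(\lambda+c_k)}{1+S_k}.\]
Take logarithms, sum over $k$, and use $\det(F_k+\lambda I)\ge\lambda^p$. Integration with (\ref{int}) yields (\ref{rule}).
\end{proof}

If $\|F_1(u)\|\le Me^{-b|u|}$ with $b>0$, the right side of (\ref{rule}) is at most $(p/b+o(1))\log^2(1/\lambda)$ as $\lambda\to0$. Taking for $\lambda$ a small multiple of $c_n$, we find that the $n$-term error is at most $\exp\big(-(\frac\pi2-o(1))\sqrt{bn/p}\big)$.

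\begin{remark}
We have not tried to optimize the constant $5/2$ in Lemma \ref{gain}. The supremum of the admissible $\theta$ in (\ref{Leb}) lies between $5/\pi^2$ and $1$, since $\theta>1$ would force $\sigma_n(f)$ to decay no faster than a power of $n$, contrary to (\ref{root}). It would be interesting to determine it. For short supports the map $d\mu\mapsto\phi_a^2d\mu$ is close to the transformation used by Akaike \cite{Ak} to analyse steepest descent, which suggests a dynamical approach.
\end{remark}

\begin{remark}
Theorem \ref{speed} separates D-AFD from Core AFD only for short supports. We do not know whether Core AFD is slower on the singular signals of Example \ref{ex1}, or whether it converges root-exponentially on them at all. Positivity is essential to our proofs, and it remains open whether D-AFD converges root-exponentially on every piecewise analytic signal.
\end{remark}

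\begin{thebibliography}{99}

\bibitem{Ak} H. Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, Ann. Inst. Statist. Math. 11 (1959) 1--16.

\bibitem{ACQS} D. Alpay, F. Colombo, T. Qian, I. Sabadini, Adaptive orthonormal systems for matrix-valued functions, Proc. Amer. Math. Soc. 145 (2017) 2089--2106.

\bibitem{And} J.-E. Andersson, Best rational approximation to Markov functions, J. Approx. Theory 76 (1994) 219--232.

\bibitem{BPS} L. Baratchart, V.A. Prokhorov, E.B. Saff, Best meromorphic approximation of Markov functions on the unit circle, Found. Comput. Math. 1 (2001) 385--416.

\bibitem{DY} S.A. Denisov, M.L. Yattselev, On AAA approximants on an interval to Nevanlinna--Pick functions and P\'olya frequency series, arXiv:2608.24611 (2026).

\bibitem{DT} R.A. DeVore, V.N. Temlyakov, Some remarks on greedy algorithms, Adv. Comput. Math. 5 (1996) 173--187.

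\bibitem{FM} S.D. Fisher, C.A. Micchelli, The $n$-width of sets of analytic functions, Duke Math. J. 47 (1980) 789--801.

\bibitem{Gar} J.B. Garnett, \emph{Bounded Analytic Functions}, Academic Press, New York, 1981.

\bibitem{Gon} A.A. Gonchar, On the speed of rational approximation of some analytic functions, Math. USSR-Sb. 34 (1978) 131--145.

\bibitem{KDZ} L. Knizhnerman, V. Druskin, M. Zaslavsky, On optimal convergence rate of the rational Krylov subspace reduction for electromagnetic problems in unbounded domains, SIAM J. Numer. Anal. 47 (2009) 953--971.

\bibitem{LL} A. Li, Y. Li, A new rational approximation algorithm via the empirical interpolation method, arXiv:2406.19339 (2024).

\bibitem{New} D.J. Newman, Rational approximation to $|x|$, Michigan Math. J. 11 (1964) 11--14.

\bibitem{QK} T. Qian, Kernel Takenaka--Malmquist systems and adaptive approximation in boundary weighted Hardy spaces, arXiv:2607.24473 (2026).

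\bibitem{QWa1} T. Qian, Y.B. Wang, Adaptive Fourier series---a variation of greedy algorithm, Adv. Comput. Math. 34 (2011) 279--293.

\bibitem{QWa2} T. Qian, Y.B. Wang, Remarks on adaptive Fourier decomposition, Int. J. Wavelets Multiresolut. Inf. Process. 11 (2013) 1350008.

\bibitem{DAFD} T. Qian, Y. Wu, W. Qu, Y. Wang, Selecting the optimal parameters results in double interpolation: Double AFD, arXiv:2604.23358 (2026).

\bibitem{Tem} V.N. Temlyakov, \emph{Greedy Approximation}, Cambridge University Press, Cambridge, 2011.

\bibitem{Zh} T. Zhang, Sparse recovery with orthogonal matching pursuit under RIP, IEEE Trans. Inform. Theory 57 (2011) 6215--6221.

\end{thebibliography}
\end{document}
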